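# Contextual Learning from Returning Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual value distribution, as defined by Heuser and Kesselheim, a value is a known function of a visible context and a hidden random weight vector of dimension $d$. Each weight vector is sampled in one context only. We ask what is gained when buyers return, so that the $i$-th weight vector is sampled in $r_i$ random contexts. For every list $r_1,\dots,r_m$ we give a formula for the best achievable Lévy error, tight up to polylogarithmic factors when $d$ is at least polylogarithmic. For error $\epsilon$ at constant confidence, fewer than about $d$ visits per buyer bring no advantage over separate buyers. Beyond that point, the number of buyers needed falls with the cube of the number of visits, and $d\epsilon^{-2/3}$ visits are as good as seeing the weight vector. The total number of observations needed is $\tilde\Theta(d\epsilon^{-8/3})$ with the best equal numbers of visits and $\tilde\Theta(d\epsilon^{-2})$ with the best unequal ones. The same rates hold for Revenue Maximization, Pandora's Box and Optimal Stopping on a fixed number of distributions.

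## 1 Introduction

A policy for a stochastic optimization problem is usually computed from past data, and the data were usually collected under circumstances that differ from today's. Heuser and Kesselheim (2025) model this with contextual value distributions. A value has the form $f(v,x)$, where the context $x$ is visible and the weight vector $v$ is drawn from an arbitrary unknown distribution. They give polynomial sample bounds for learning the value distribution of a fresh context.

The difficulty of their model is that each weight vector reveals one number and is then gone. In many data sets, however, the same individual appears repeatedly. Such records lie between a single value and a fully visible weight vector. This leads to our question:

> How much is it worth to observe the same hidden weight vector in several contexts?

There are two opposing effects. A returning buyer is not a new draw from the population, so repeated visits add less variety than new buyers do. On the other hand, earlier visits let us predict part of the buyer's next value, which removes noise. We determine the net effect for every pattern of visits.

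### 1.1 A Motivating Problem: Pricing with Customer Accounts

A seller has records of $m$ buyers. Buyer $i$ has a fixed weight vector $v_i$ and has visited $r_i$ times. For each visit the record shows the context $x$ and the value $f(v_i,x)$. The seller must now post a price to a new buyer in a new context.

One approach ignores the accounts and pools the observations. Another fits a weight vector to each account and prices against the fitted population. The first discards information. The second is biased, and its bias need not shrink as $m$ grows. Our learner uses the fitted vectors for as much as they can explain, and it learns the remaining bias from their pooled prediction errors.

### 1.2 Main Results and Techniques

Let $\delta$ be the allowed failure probability, and measure visits in units of $d/\delta$, so that $s_i=\delta r_i/d$. Theorem 1 shows that the best achievable Lévy error is, up to polylogarithmic factors,

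$$
\max_{t\in\{1,2,4,\dots\}}\ \min\Bigg\{\frac1t,\ \Big(t\cdot\#\{i:s_i\ge t\}\Big)^{-1/2},\ \Big(t\sum_{i:s_i<t}\max\{s_i,s_i^2\}\Big)^{-1/4}\Bigg\}.
$$

When all $s_i$ equal $s$, the requirements for error $\epsilon$ are as follows, again up to such factors.

| Visits per buyer | Buyers needed | Observations in total |
|---|---|---|
| $s\le1$ | $1/(s\epsilon^4)$ | $d/(\delta\epsilon^4)$ |
| $1\le s\le\epsilon^{-2/3}$ | $1/(s^3\epsilon^4)$ | $d/(\delta s^2\epsilon^4)$ |
| $s\ge\epsilon^{-2/3}$ | $1/\epsilon^2$ | $ds/(\delta\epsilon^2)$ |

Order $1/\epsilon^2$ buyers are needed even when weight vectors are visible. This rate is reached at $s=\epsilon^{-2/3}$, although the standard guarantee for fitting one buyer to accuracy $\epsilon$ asks for $s\approx1/\epsilon$.

Unequal numbers of visits do strictly better than the table. If $r_i$ is proportional to $1/i$, then $\tilde O(d/(\delta\epsilon^2))$ observations suffice, and no pattern improves on this beyond logarithms. For comparison, the single-visit bounds of Heuser and Kesselheim scale as $\epsilon^{-16}\delta^{-2}$ for the Lévy distance and as $\epsilon^{-8}\delta^{-2}$ for Pandora's Box and Optimal Stopping.

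The cubic regime is caused by nonlinear rewards. For linear rewards we show that it collapses to a jump near $s=1$.

For the upper bound, we fit each buyer at several levels of accuracy and average the differences between consecutive levels. We stop when too few buyers have enough visits. The remainder is small in two ways: it has a short approximate description, and it can be tested with low variance. With equal numbers of visits, each saves a factor $s$. The third factor $s$ comes from the additional observations per buyer.

For the lower bound, we hide rare signals in the leaves of a forest. Random masks at every depth ensure that an isolated signal looks like noise, whatever the number of visits.

The results concern sample complexity. The learner for general $f$ uses exhaustive search and does not run in polynomial time.

### 1.3 Related Work and Additional Background

**Contextual value distributions** are due to Heuser and Kesselheim (2025). We take from them the model, the passage from capped expectations to the Lévy metric, and the reduction for strongly monotone and stable problems. That reduction builds on Guo et al. (2021).

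**Repeated measurements** are a classical subject in statistics. The closest question is that of Cai and Yuan (2011), who estimate the mean of $m$ random curves of smoothness $\alpha$ from $r$ noisy observations each. With independent sampling points, the optimal squared error has order $(mr)^{-2\alpha/(2\alpha+1)}+1/m$. Before saturation, therefore, only the total number of observations matters. In our setting, grouping the observations gives a polynomial gain. Horiguchi et al. (2023) also study the trade-off between the number of subjects and the sampling depth in function estimation. Chernozhukov et al. (2013) bound how identified sets shrink with the length of a panel.

In **learning from many tasks**, Yang et al. (2015) estimate a prior over a VC class under smoothness assumptions on the prior. Kong et al. (2020) combine short and long tasks to learn a separated finite mixture of linear regressions. We place no assumption on the weight distribution or the context distribution.

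Our **tools** have well-known origins. Averaging differences between levels is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). The analysis of one buyer is the Occam bound of Blumer et al. (1987). Sparsification by sampling is Maurey's argument (Pisier, 1981), which Heuser and Kesselheim also use. Our selection rule follows the pairwise tests of Yatracos (1985) and Baraud et al. (2017). The lower bound uses the method of Assouad (1983).

## 2 Problem Statement

We normalize $c_{\max}=1$. A reward function $f:[0,1]^d\times[0,1]^d\to[0,1]$ is *admissible* if it is convex in each argument, $\xi$-Lipschitz in $v$ and $\sqrt d$-Lipschitz in $x$, in the Euclidean norm. The learner knows $f$. The weight distribution $V^*$ and the context distribution $X$ are unknown. We write $D_x$ for the distribution of $f(v,x)$ when $v\sim V^*$.

Fix a **profile** $(r_1,\dots,r_m)$ of positive integers, and let $N=\sum_i r_i$. All draws in the following process are independent.

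1. Each buyer $i$ draws $v_i\sim V^*$ and contexts $x_{i,1},\dots,x_{i,r_i}\sim X$.
2. The learner receives the **history** $(x_{i,k},f(v_i,x_{i,k}))_{k\le r_i}$ of every buyer.
3. A context $x\sim X$ is revealed, and the learner outputs a distribution $\hat D_x$.

The Lévy distance is

$$d_L(D,D')=\inf\{\alpha>0: F_D(z-\alpha)-\alpha\le F_{D'}(z)\le F_D(z+\alpha)+\alpha\text{ for all }z\}.$$

Fix $\delta\in(0,1/100]$. A learner **has error $\epsilon$** if, for every $V^*$, we have $\Pr[d_L(\hat D_x,D_x)>\epsilon]\le\delta$. The probability is over the histories, the new context and the learner's randomness.

**What is the smallest error achievable with a given profile?**

Throughout, $\Lambda=\log_2(16(1+\xi)dN/\delta)$. All constants, including those in $O(\cdot)$, are absolute. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

## 3 Defining the Resolution of a Profile

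**Definition 1.** For a unit $R>0$, let $s_i=r_i/R$ and

$$M_t=\#\{i:s_i\ge t\},\qquad W_t=\sum_{i:s_i<t}\max\{s_i,s_i^2\}.$$

With the convention $1/0=\infty$, set

$$\rho(R)=\max_{t\in\{1,2,4,\dots\}}\min\big\{t^{-1},\,(tM_t)^{-1/2},\,(tW_t)^{-1/4}\big\}.$$

The **resolution** of the profile is $\rho=\rho(d/\delta)$.

To interpret the formula, consider behavior that a buyer shows in only a $1/t$ fraction of the contexts. We can ignore it, observe it directly in the $M_t$ long histories, or infer it from the shorter histories. The three terms are the errors of these three options, and the hardest scale $t$ decides.

**Theorem 1.** *There is a constant $C$ such that the following hold for every profile.*

*(a) For every admissible $f$ there is a learner that has error $C\Lambda^4\rho$ for every $X$. Convexity of $f$ is not needed here.*

*(b) If $\xi\ge\sqrt d$ and $d\ge C\Lambda^2$, then there are an admissible $f$ and a context distribution $X$ for which no learner has error $\rho/(C\Lambda^2)$, even if it knows $X$.*

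We prove part (a) in Sections 4 and 5 and part (b) in Section 6. The two proofs use slightly different units, which the next lemma lets us compare.

**Lemma 2.** *We have $N^{-1/2}\le\rho(R)\le1$. Moreover, $\rho(AR)\le A\rho(R)$ for $A\in\{1,2,4,\dots\}$.*

*Proof.* The bound $\rho(R)\le 1$ is immediate. For the lower bound take $t=1$ and use $M_1,W_1\le m\le N$.

Now pass from unit $AR$ and scale $t$ to unit $R$ and scale $At$. The set of long histories is unchanged, and the sum over short histories grows by a factor of at most $A^2$. Each of the three terms therefore shrinks by a factor of at most $A$. ∎

## 4 Learning Capped Expectations from Histories

For $c\in\mathcal C=\{0,1/N,\dots,1\}$ define

$$\varphi_c(y)=1+N\big(\max\{c,y\}-\max\{c+1/N,y\}\big).$$

This function is $0$ up to $c$, is $1$ from $c+1/N$ on, and is linear in between. Let

$$\Phi(v,x)=\big(\varphi_c(f(v,x))\big)_{c\in\mathcal C},\qquad G(x)=\mathbb E_{v\sim V^*}[\Phi(v,x)].$$

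Thus $G(x)$ records the slopes of the capped expectation $c\mapsto\mathbb E[\max\{c,f(v,x)\}]$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^{\mathcal C}$.

**Theorem 3.** *From the histories one can compute a function $\hat G$ such that $\|\hat G(x)-G(x)\|=O(\Lambda^4\rho)$ with probability at least $1-\delta$, where $x\sim X$.*

We first fix the parameters. Let

$$\eta=\delta/10,\qquad \beta=\frac{\eta^2}{2\Lambda N},\qquad H=3d\Lambda.$$

Let $R=Ad/\delta$, where $A$ is the smallest power of two for which $R\ge4\Lambda H/\eta$. In this section $s_i$, $M_t$ and $W_t$ refer to this unit, and $\epsilon=\rho(R)$. By Lemma 2, $N^{-1/2}\le\epsilon=O(\Lambda^2\rho)$. It suffices to achieve accuracy $O(\Lambda^2\epsilon)$.

Let $t=2^\ell$, with $\ell\ge0$, be the smallest power of two such that $t\ge1/\epsilon$ or $tM_t<\epsilon^{-2}$. Then $t\le2\sqrt N$, so $\ell+1\le\Lambda$. By minimality,

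$$2^j<1/\epsilon\quad\text{and}\quad M_{2^j}\ge2^{-j}\epsilon^{-2}\ge1/\epsilon\qquad(0\le j<\ell).\tag{1}$$

By the definition of $\rho(R)$,

$$t\ge1/\epsilon\quad\text{or}\quad W_t\ge1/(t\epsilon^4).\tag{2}$$

We use Bernstein's inequality in the following form. Let $Z_1,\dots,Z_n$ be independent, with $|Z_k|\le4$ and $\frac1n\sum_k\mathbb E|Z_k|\le q$. With probability at least $1-2e^{-L}$, their average is within

$$O\big(\sqrt{qL/n}+L/n\big)\tag{3}$$

of its expectation. For vectors indexed by $\mathcal C$, a choice $L=O(\Lambda)$ gives this in all coordinates except with probability $\beta$.

### 4.1 Predicting a Single Buyer

Choose a grid $U\subseteq[0,1]^d$ such that every $v$ has a point $\bar v\in U$ with $\xi\|v-\bar v\|_2\le N^{-2}$. We can take $|U|\le(1+\xi\sqrt dN^2)^d$, so $\ln(|U|+1)+2\le H$. We also introduce a symbol $\bot$ with $\Phi(\bot,x)=0$.

For $0\le j<\ell$ let $n_j=\lfloor2^{j-1}R\rfloor\ge2^jR/4$. A history with $s_i\ge2^j$ has at least $n_j$ odd-numbered and $n_j$ even-numbered observations. Its **level-$j$ fit** $\hat v_{i,j}$ is the first $u\in U$ with $|f(u,x)-y|\le N^{-2}$ on the first $n_j$ odd-numbered observations $(x,y)$. Such a point exists because $\bar v_i$ qualifies. We set $\hat v_{i,-1}=\bot$ for every buyer.

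Let $v,\hat v_{-1},\dots,\hat v_{\ell-1}$ denote the weight vector and the fits of a generic, sufficiently long history. For fixed $x$ define

$$G_j(x)=\mathbb E[\Phi(\hat v_j,x)],\qquad q_j(x)=\mathbb E\|\Phi(v,x)-\Phi(\hat v_j,x)\|,\qquad\sigma(x)=1+\sum_{j=0}^{\ell-1}2^jq_j(x).$$

The number $\sigma(x)\ge1$ measures how hard the context $x$ is to predict.

**Lemma 4.** *We have $q_j(x)\le2^{-j}\sigma(x)$ for $-1\le j<\ell$, and $\mathbb E_{x\sim X}[\sigma(x)]\le1+\eta$.*

*Proof.* The first claim follows from the definition and from $q_{-1}\le1$.

For the second, fix $v$ and let $\mathrm{err}(u)=\Pr_x[|f(u,x)-f(v,x)|>N^{-2}]$. A union bound gives $\Pr[\mathrm{err}(\hat v_j)>\alpha]\le|U|e^{-\alpha n_j}$. Integrating over $\alpha$ gives $\mathbb E[\mathrm{err}(\hat v_j)]\le(\ln|U|+1)/n_j$. Each $\varphi_c$ is $N$-Lipschitz, and $n_j\le N$ because $M_{2^j}\ge1$. Hence

$$\mathbb E_x[q_j(x)]\le\frac{\ln|U|+1}{n_j}+\frac1N\le\frac H{n_j}\le\frac{2^{-j}\eta}{\Lambda}.$$

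Multiply by $2^j$ and sum over $j$. ∎

In particular, $\Pr_x[\sigma(x)>2]\le\eta$.

### 4.2 Averaging over Levels

For $0\le j<\ell$ let

$$\Delta_j(x)=\frac1{M_{2^j}}\sum_{i:s_i\ge2^j}\big(\Phi(\hat v_{i,j},x)-\Phi(\hat v_{i,j-1},x)\big).$$

Let $\hat G_j$ be $\Delta_0+\dots+\Delta_j$ with each coordinate clipped to $[0,1]$, and let $\hat G_{-1}=0$.

**Lemma 5.** *Fix $x$. Except with probability $\ell\beta$, we have $\|\hat G_j(x)-G_j(x)\|=O(\Lambda^2\epsilon)\,\sigma(x)$ for all $-1\le j<\ell$.*

*Proof.* The summands of $\Delta_j(x)$ are independent with mean $G_j(x)-G_{j-1}(x)$. Their expected norm is at most $q_j(x)+q_{j-1}(x)\le3\cdot2^{-j}\sigma(x)$. By (1) and (3), $\Delta_j(x)$ is within $O(\Lambda\epsilon)\sigma(x)$ of its mean, except with probability $\beta$. Add these errors over at most $\Lambda$ levels. Clipping cannot increase the error. ∎

### 4.3 Learning the Remainder

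Until the proof of Theorem 3, assume $t<1/\epsilon$. We must still learn $G-G_{\ell-1}$. We first show that it has a short description.

**Lemma 6.** *There is a class $\Psi$ of functions into $[-1,1]^{\mathcal C}$, known to the learner, with $\ln|\Psi|\le4H/(t\epsilon^2)$. It contains a function $\psi^\circ$ such that*

$$\|G(x)-G_{\ell-1}(x)-\psi^\circ(x)\|=O(\Lambda\epsilon)\,\sigma(x)$$

*outside a set of $X$-measure at most $\beta$.*

*Proof.* Let $K=\lceil1/(t\epsilon^2)\rceil$, so that $1/\epsilon\le K\le2/(t\epsilon^2)$. Let $\Psi$ consist of all functions

$$\frac1K\sum_{k=1}^K\big(\Phi(u_k,\cdot)-\Phi(u'_k,\cdot)\big),\qquad u_k,u'_k\in U\cup\{\bot\}.$$

Then $\ln|\Psi|\le2KH$.

Draw $K$ independent copies of $(v,\hat v_{\ell-1})$ and average $\Phi(v,x)-\Phi(\hat v_{\ell-1},x)$ over them. Each term has mean $G(x)-G_{\ell-1}(x)$ and expected norm at most $2\sigma(x)/t$. By (3), for each $x$ the average is within $O(\Lambda\epsilon)\sigma(x)$ of this mean, except with probability $\beta$.

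By Fubini's theorem, some outcome of the draws fails only on a set of measure at most $\beta$. Replacing each $v$ by $\bar v$ yields a member of $\Psi$ and adds an error of at most $1/N\le\epsilon$. ∎

Next we choose observations on which to test the members of $\Psi$.

- For $0\le j<\ell$, the *test set of level $j$* consists of the first $n_j$ even-numbered observations of every history with $s_i\ge2^j$.
- The test set of level $-1$ consists of all observations of the histories with $s_i<1$.

Let $T_j$ be the size of the test set of level $j$. Then

$$W_t\le\frac{T_{-1}}R+\sum_{j=0}^{\ell-1}4^{j+1}M_{2^j}\le\frac{16}R\sum_{j=-1}^{\ell-1}2^jT_j.$$

By (2), we can fix a level $j$, depending only on the profile and the parameters above, for which $T=T_j$ satisfies

$$T\ge\frac R{16\Lambda\,2^jt\epsilon^4}.\tag{4}$$

Let $x_1,\dots,x_T$ be the contexts of this test set. If observation $k$ belongs to buyer $i$, put

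$$Y_k(x)=\Phi(v_i,x)-\Phi(\hat v_{i,j},x).$$

The learner knows $Y_k(x_k)$, because it sees $f(v_i,x_k)$. For the analysis, define $\mu(x)=\frac1T\sum_kY_k(x)$ and $\bar q(x)=\frac1T\sum_k\|Y_k(x)\|$.

**Lemma 7.** *Fix $x$. Except with probability $2\beta$,*

$$\|\mu(x)-G(x)+G_j(x)\|=O(\Lambda\epsilon)\,\sigma(x)\quad\text{and}\quad\bar q(x)=O(\Lambda2^{-j})\,\sigma(x).$$

*Proof.* For $j\ge0$, both $\mu(x)$ and $\bar q(x)$ are averages of $M_{2^j}$ independent terms, one per buyer, of expected norm $q_j(x)$. Both claims follow from (1), (3) and Lemma 4.

For $j=-1$ we have $\bar q\le1$ and $G_{-1}=0$. Moreover, $\mu(x)$ is a weighted average of the independent vectors $\Phi(v_i,x)$. By (4), the weights satisfy $r_i/T\le R/T\le8\Lambda\epsilon^2$, so their squares sum to at most $8\Lambda\epsilon^2$. Hoeffding's inequality gives the first claim. ∎

*Proof of Theorem 3.* If $t\ge1/\epsilon$, output $\hat G_{\ell-1}$. Since $\|G-G_{\ell-1}\|\le q_{\ell-1}\le2\epsilon\sigma$, Lemmas 4 and 5 finish this case. Now let $t<1/\epsilon$.

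**Candidates.** The candidates for $\mu$ are the functions $g=\hat G_{\ell-1}-\hat G_j+\psi$ with $\psi\in\Psi$. They have norm at most $2$. Let $g^\circ$ be the candidate given by $\psi^\circ$.

Let $\mathcal E$ be the set of contexts at which a bound of Lemma 5, 6 or 7 fails. Its expected measure is at most $(\ell+3)\beta\le\eta^2/N$. Hence $X(\mathcal E)\le\epsilon\eta$ with probability at least $1-\eta$.

Condition on all weight vectors and on the odd-numbered contexts of the histories with $s_i\ge1$, and suppose $X(\mathcal E)\le\epsilon\eta$. This fixes $\mathcal E$, the candidates and the functions $Y_k$. The test contexts are still independent draws from $X$.

For some constant $C_1\ge1$ and $\alpha=C_1\Lambda^2\epsilon$, we have $\|\mu-g^\circ\|\le\alpha\sigma$ and $\bar q\le C_1\Lambda2^{-j}\sigma$ outside $\mathcal E$. On $\mathcal E$ these two quantities are at most $3$ and $1$.

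Let $\mathcal A$ be any set of contexts, of measure $p$. Lemma 4 gives $\mathbb E_x[\mathbf 1_{\mathcal A}\sigma]\le p+\eta$. Using $\epsilon\le2^{-j}$, we obtain

$$\mathbb E_x\big[\mathbf 1_{\mathcal A}\|\mu-g^\circ\|\big]\le4\alpha(p+\eta),\qquad\mathbb E_x[\mathbf 1_{\mathcal A}\bar q]\le2C_1\Lambda2^{-j}(p+\eta).\tag{5}$$

**Selection rule.** Let $\tau=C_2\alpha$ for a large constant $C_2$. We may assume $\tau\le1$, since otherwise the output $0$ is accurate enough.

For candidates $g,g'$ let $\mathcal A_{g,g'}=\{x:\|g(x)-g'(x)\|>\tau\}$. For $x$ in this set, consider the first coordinate in which $|g(x)-g'(x)|$ is largest. Let $b_{g,g'}(x)$ be the unit vector of that coordinate, signed so that $\langle b_{g,g'}(x),g(x)-g'(x)\rangle>\tau$. Outside the set let $b_{g,g'}(x)=0$. Define

$$\Gamma(g,g')=\frac1T\sum_{k=1}^T\Big\langle b_{g,g'}(x_k),\ Y_k(x_k)-\frac{g(x_k)+g'(x_k)}2\Big\rangle.$$

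Note that $\Gamma(g',g)=-\Gamma(g,g')$. The learner chooses $\hat g$ to maximize $\min_{g'}\Gamma(g,g')$ and outputs $\hat G=\hat G_j+\hat g$.

**Analysis.** Fix $g'$, and write $\mathcal A=\mathcal A_{g^\circ,g'}$ and $p=X(\mathcal A)$. Then $\Gamma(g^\circ,g')$ is at least the average of the independent variables

$$Z_k=\big\langle b_{g^\circ,g'}(x_k),\,Y_k(x_k)-g^\circ(x_k)\big\rangle+\tfrac\tau2\mathbf 1_{\mathcal A}(x_k).$$

We have $|Z_k|\le4$. By (5) and $\|g^\circ\|\le\bar q+\|\mu-g^\circ\|$,

$$\frac1T\sum_k\mathbb EZ_k\ge\frac{\tau p}2-4\alpha(p+\eta),\qquad\frac1T\sum_k\mathbb E|Z_k|=O(\Lambda2^{-j}+\tau)(p+\eta).$$

Apply (3) with $L=5H/(t\epsilon^2)\ge\ln(2|\Psi|/\eta)$. By (4) and the choice of $R$, we have $L/T\le20\cdot2^j\epsilon^2\eta$. Recall that $2^j\epsilon\le1$. So with probability at least $1-\eta$, for all $g'$ simultaneously, the deviation in (3) is

$$O\big(\sqrt{\Lambda\epsilon^2+\tau\epsilon}\big)\,(p+\eta).$$

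The hidden constant does not depend on $C_2$. For large $C_2$, both this deviation and $4\alpha(p+\eta)$ are at most $\tau(p+\eta)/8$. Therefore

$$\Gamma(g^\circ,g')\ge\frac\tau4\big(X(\mathcal A_{g^\circ,g'})-\eta\big)\qquad\text{for all }g'.\tag{6}$$

In particular, $\min_{g'}\Gamma(g^\circ,g')\ge-\tau\eta/4$. By the choice of $\hat g$, we get $\Gamma(\hat g,g^\circ)\ge-\tau\eta/4$, that is, $\Gamma(g^\circ,\hat g)\le\tau\eta/4$. Now (6) gives $X(\mathcal A_{g^\circ,\hat g})\le2\eta$.

Suppose $x\notin\mathcal E\cup\mathcal A_{g^\circ,\hat g}$ and $\sigma(x)\le2$. Then $\hat G(x)$ is within $\tau$ of $\hat G_{\ell-1}(x)+\psi^\circ(x)$, which is within $O(\Lambda^2\epsilon)$ of $G(x)$. The failure probabilities add up to at most $6\eta\le\delta$. ∎

## 5 Lévy Metric

We now convert $\hat G(x)$ into a distribution. The following lemma is a version of the comparison between capped expectations and indicators used by Heuser and Kesselheim.

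**Lemma 8.** *Let $D,D'$ be distributions on $[0,1]$ with $|\mathbb E_D\varphi_c-\mathbb E_{D'}\varphi_c|\le\alpha$ for all $c\in\mathcal C$. Then $d_L(D,D')\le\alpha+2/N$.*

*Proof.* For $z\in[0,1]$ choose $c\in\mathcal C\cap[z,z+1/N]$. Then $\mathbf 1\{y>z+2/N\}\le\varphi_c(y)\le\mathbf 1\{y>z\}$, and so

$$\Pr_D[y>z+2/N]\le\Pr_{D'}[y>z]+\alpha.$$

For other $z$ this inequality is trivial. It also holds with $D$ and $D'$ exchanged. ∎

*Proof of Theorem 1(a).* Let $\hat D_x$ be a distribution on $[0,1]$ whose vector $(\mathbb E\varphi_c)_c$ is closest to $\hat G(x)$. One exists by compactness. Since $D_x$ is a competitor, this vector is within $2\|\hat G(x)-G(x)\|$ of $G(x)$. Apply Theorem 3 and Lemma 8, and use $1/N\le\rho$. ∎

## 6 A Matching Lower Bound

For distributions on a finite set, let

$$h^2(P,P')=\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{P'(\omega)}\big)^2\le\sum_\omega\frac{(P(\omega)-P'(\omega))^2}{P(\omega)+P'(\omega)}.\tag{7}$$

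We use four standard facts about this squared Hellinger distance.

- It is subadditive over products.
- It does not decrease when more information is revealed.
- If a revealed variable has the same law under $P$ and $P'$, then $h^2$ is the expectation of its conditional value given that variable.
- The total variation distance is at most $h$.

### 6.1 Hidden Signs

Let $Z$ be a finite set and $K=2^k$. Let $\theta$ be uniform in $\{\pm1\}^{Z\times\mathbb F_2^k}$, and let the data have law $P_\theta$. Write $\theta^{z,w}$ for $\theta$ with entry $(z,w)$ flipped. For an independent uniform pair $(z,a)\in Z\times\mathbb F_2^k$, put

$$S=K^{-1/2}\sum_{w\in\mathbb F_2^k}\theta_{z,w}(-1)^{\langle w,a\rangle}.$$

A *guess* is a number $\zeta\in[-1,1]$ computed from the data, from $(z,a)$ and from independent randomness. Its *loss* is $Q=(|S|-\zeta S)/2$.

**Lemma 9.** *Suppose that, for every $\theta$, the average of $h^2(P_\theta,P_{\theta^{z,w}})$ over $(z,w)$ is at most $2\cdot10^{-5}$. Then every guess satisfies $\Pr[Q\ge1/8]\ge1/64$.*

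*Proof.* Let $\bar\theta=\mathbb E[\theta\mid\text{data}]$. The quantity $\mathbb E|\bar\theta_{z,w}|$ is the total variation distance between the laws of the data given $\theta_{z,w}=1$ and given $\theta_{z,w}=-1$. By convexity it is at most $\mathbb E_\theta\, h(P_\theta,P_{\theta^{z,w}})$. So the average of $\mathbb E\bar\theta_{z,w}^2$ over $(z,w)$ is at most $\sqrt{2\cdot10^{-5}}$.

By Parseval's identity, this average equals the second moment of $\mathbb E[S\mid\text{data},z,a]$. Hence $\mathbb E[\zeta S]\le(2\cdot10^{-5})^{1/4}<0.07$.

Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3$, Hölder's inequality gives $\mathbb E|S|\ge3^{-1/2}>0.57$. Thus $\mathbb EQ\ge1/4$. As $0\le Q\le|S|$, the Cauchy–Schwarz inequality yields

$$\tfrac18\le\mathbb E\big[Q\,\mathbf 1\{Q\ge1/8\}\big]\le\Pr[Q\ge1/8]^{1/2}.\qquad∎$$

### 6.2 Signals and Masks

Let $A$ be the smallest power of two with $A\ge C_3\Lambda^2$, for a large constant $C_3$. For the rest of Section 6 the unit is $R=d/(\delta A)$, and $\epsilon=\rho(R)$. Lemma 2 gives $\epsilon\ge\rho/A$. Let $t=2^\ell$ attain the maximum in Definition 1. Then

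$$t\le1/\epsilon\le\sqrt N,\qquad M_t\le\frac1{t\epsilon^2},\qquad W_t\le\frac1{t\epsilon^4}.\tag{8}$$

Let $K=2^k$ be the power of two with $10^5\le K(t\epsilon)^2<2\cdot10^5$. Take a forest of $B=\lceil100\delta R\rceil$ complete binary trees of depth $\ell$, and let $Z$ be its set of leaves. We first describe contexts and buyers abstractly, and we encode them as vectors in Section 6.4.

**Contexts.** With probability $1-100\delta$ the context is a null context, in which every buyer has value $1$. Otherwise it is a uniform triple $(z,a,b)\in Z\times\mathbb F_2^k\times\mathbb F_2^\ell$.

**Buyers.** A buyer consists of the following independent components.

- Each leaf $z$ carries a *signal* with probability $1/(2t)$. The signal is $(w,w_0)\in\mathbb F_2^k\times\mathbb F_2$ with unconditional probability
$$\frac{1+(-1)^{w_0}\theta_{z,w}/2}{4tK}.$$
- Each node of depth $j\in\{0,\dots,\ell\}$ carries a *mask* with probability $2^{-j-2}$. A mask is a uniformly random affine function $\mathbb F_2^\ell\to\mathbb F_2$.

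**Values.** In context $(z,a,b)$, add the following bits modulo $2$: the bit $\langle w,a\rangle+w_0$ of the signal at $z$, and the value at $b$ of every mask on the path from the root to $z$. Absent components contribute $0$. The buyer's value is $1$ if the sum is $1$, and $p_0$ otherwise, where

$$\kappa=\prod_{j=0}^\ell(1-2^{-j-2})\in\big[\tfrac12,\tfrac34\big],\qquad p_0=\frac{1-\kappa(1-\frac1{2t})}2\in\big[\tfrac18,\tfrac38\big].$$

By independence, the expectation of $(-1)^{\text{sum}}$ is $\kappa\big(1-\frac1{2t}+\frac S{4t\sqrt K}\big)$. Therefore

$$\Pr[y=1\mid\theta,z,a,b]=p_0-\lambda S,\qquad\text{where }\lambda=\frac\kappa{8t\sqrt K}\ge\frac\epsilon{7200}.\tag{9}$$

### 6.3 The Information in One History

**Lemma 10.** *Let $P,P'$ be the laws of one history of length $r=sR$ under $\theta$ and $\theta^{z,w}$. Then $h^2(P,P')\le1/(4tK)$. If $s<t$, then also*

$$h^2(P,P')\le\frac{7\max\{s,s^2\}}{t^3K^2}.$$

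*Proof.* The flip moves probability $\Delta=1/(4tK)$ between the signals $(w,0)$ and $(w,1)$ at $z$. Their probabilities are $\Delta/2$ and $3\Delta/2$. If we reveal the whole buyer, (7) gives $h^2\le\Delta$. This is the first bound.

Now let $s<t$. Let $j\ge0$ be minimal with $2^j\ge s$. Then $j\le\ell$ and $2^j\le2\max\{1,s\}$. Let $u$ be the node of depth $j$ on the path to $z$.

Reveal all components except the signal at $z$ and the mask at $u$, and condition on them and on the contexts. Let $n$ be the number of contexts whose leaf lies in the subtree of $u$. Let $\nu\le n$ be the number whose leaf is $z$. What remains of the history is a vector in $\mathbb F_2^n$, namely the sum of the $n$ mask bits and of the signal bits, which occupy $\nu$ positions. If $\nu=0$, its law does not change. We give two bounds for $\nu\ge1$.

*A bound that ignores the mask.* Reveal the mask too. The $\nu$ signal bits are a linear function of the signal. So every attainable pattern is produced by at least a $2^{-\nu}$ fraction of the $2K$ signals, and it has probability at least $2^{-\nu}/(4t)$ under both laws. Two such patterns change in probability, each by $\Delta$. By (7),

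$$h^2\le\frac{2^\nu}{4tK^2}.\tag{10}$$

*A bound that uses the mask.* Suppose $\nu=1$ and the $n$ vectors $b$ are affinely independent. If the mask is present, the remaining vector is uniform on $\mathbb F_2^n$. Every outcome therefore has probability at least $2^{-j-2-n}$. Only two outcomes change in probability, namely the two that are possible without a mask. Each changes by at most $\Delta$. By (7),

$$h^2\le\frac{2^{n+j}}{4t^2K^2}.$$

Given the leaves of the contexts, the $n$ vectors $b$ are affinely dependent with probability at most $\sum_{i=1}^{n-1}2^{i-1}/t\le2^{n-1}/t$. In that case we use (10). So for $\nu=1$, averaging over the vectors $b$ gives

$$h^2\le\frac{2^{n+j}}{2t^2K^2}.\tag{11}$$

It remains to average over the leaves. Let $p_z$ and $p_u$ be the probabilities that one context has leaf $z$ or a leaf in the subtree of $u$, respectively. The choice of $B$ gives $rp_z\le s/t\le1$ and $rp_u\le s/2^j\le1$. Hence

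$$\mathbb E\big[2^n\mathbf 1\{\nu=1\}\big]\le2rp_z(1+p_u)^r\le\frac{2es}t,$$

$$\mathbb E\big[2^\nu\mathbf 1\{\nu\ge2\}\big]\le4\binom r2p_z^2(1+p_z)^r\le\frac{2es^2}{t^2}.$$

Combining these with (11) and (10), we get

$$h^2(P,P')\le\frac{e\,2^js+es^2/2}{t^3K^2}\le\frac{7\max\{s,s^2\}}{t^3K^2}.\qquad∎$$

By subadditivity, (8) and the choice of $K$, the laws of all histories together satisfy

$$h^2(P_\theta,P_{\theta^{z,w}})\le\frac{M_t}{4tK}+\frac{7W_t}{t^3K^2}\le\frac1{4\cdot10^5}+\frac7{10^{10}}.$$

So Lemma 9 applies.

### 6.4 Encoding by an Admissible Reward Function

A buyer is described by the list of its signals and masks. The length of this list is a sum of independent indicators with mean $B/2+B(\ell+1)/4\le B\Lambda$.

We have $B\le d$, $t\le\sqrt N$ and $K\le2\cdot10^5N$. So a list entry, a blank entry or a context can each be written with $C_4\Lambda$ bits, for a constant $C_4$ independent of $C_3\ge100$. Thus $d-1$ bits hold any list of length at most

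$$J=\lfloor(d-1)/(C_4\Lambda)\rfloor.$$

Since $B\le100d/(C_3\Lambda^2)+1$, we have $J\ge6B\Lambda$ once $C_3$ and $d/\Lambda^2$ are large. By the Chernoff bound, the list is longer than $J$ with probability at most $2^{-J}\le2^{-6\Lambda}\le10^{-6}/N$. In that case we replace it by the empty list. We call this *truncation*.

Setting the last bit to $0$ now gives a weight distribution $V^*_\theta$ on $\{0,1\}^d$. Truncation changes the law of the data by at most $10^{-6}$ in total variation. It changes each $D_x$ by at most $10^{-6}/N\le\lambda/100$.

The values define a table $F:\{0,1\}^d\times\{0,1\}^d\to[0,1]$ that does not depend on $\theta$. For use in Section 7, let $F$ equal $\mu_0=p_0+(1-p_0)p_0$ whenever the last bit of the weight vector is $1$. Set all unused entries to $0$. Define

$$f(v,x)=\max\Big\{0,\ \max_{v',x'\in\{0,1\}^d}\big(F(v',x')-\|v-v'\|_1-\|x-x'\|_1\big)\Big\}.$$

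On the unit cube, the $\ell_1$-distance to a vertex is affine and $\sqrt d$-Lipschitz. Hence $f$ is admissible. It agrees with $F$ on the vertices, because every other vertex contributes a term that is at most $0$.

By Lemma 9, for any guess, the new context is non-null and has $Q\ge1/8$ with probability at least

$$100\delta\,\big(\tfrac1{64}-10^{-6}\big)>\delta.\tag{12}$$

This is an average over $\theta$, so it also holds for some fixed $\theta$.

*Proof of Theorem 1(b).* Given $\hat D_x$, guess $\zeta=1$ if $\Pr_{\hat D_x}[y>2/3]<p_0$, and $\zeta=-1$ otherwise.

Suppose $x$ is non-null and $d_L(\hat D_x,D_x)\le\lambda/10$. Since $D_x$ is supported on $\{p_0,1\}$, equation (9) shows that $\Pr_{\hat D_x}[y>2/3]$ is within $0.11\lambda$ of $p_0-\lambda S$. So $\zeta$ has the sign of $S$ whenever $|S|\ge1/8$, and therefore $Q<1/8$.

By (12), no learner has error $\lambda/10$. Finally, $\lambda/10=\Omega(\epsilon)=\Omega(\rho/\Lambda^2)$. ∎

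## 7 Applications

Statements of optimality in this section are made under the assumptions of Theorem 1(b).

### 7.1 Contextual Stochastic Optimization

Consider a problem on $n$ independent values with product distribution $D$. Let $\mathcal R_D(\pi)$ be the expected reward of a policy $\pi$, and let $\pi^*_D$ be an optimal policy.

- The problem is *strongly monotone* if $\mathcal R_D(\pi^*_{D'})\ge\mathcal R_{D'}(\pi^*_{D'})$ whenever $D$ stochastically dominates $D'$.
- It is *$\gamma$-stable* if $\mathcal R_D(\pi^*_D)\ge\mathcal R_{D'}(\pi^*_{D'})-\gamma\alpha$ whenever $d_L(D_i,D'_i)\le\alpha$ for all $i$.

Single-item Revenue Maximization, Pandora's Box and Optimal Stopping are strongly monotone and $O(n)$-stable; see Heuser and Kesselheim (2025, Section 7) and the references there.

**Theorem 11.** *Suppose each of the $n$ contextual value distributions is observed through a profile of resolution $\rho$.*

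*(a) For a strongly monotone and $\gamma$-stable problem, one can learn a policy that is within $O(\gamma\Lambda^4\rho)$ of optimal for the new context, with probability at least $1-n\delta$.*

*(b) Under the assumptions of Theorem 1(b), every learner loses $\Omega(\rho/\Lambda^2)$ with probability greater than $\delta$ on some instance of each of these problems: posted pricing with one buyer, Pandora's Box with one box, and Optimal Stopping with two values.*

*Proof.* (a) We use the shifting argument of Heuser and Kesselheim. With probability at least $1-n\delta$, all $n$ estimates are within $\alpha=C\Lambda^4\rho$ in Lévy distance. Replace each estimated distribution function $\hat F$ by $\min\{1,\hat F(z+\alpha)+\alpha\}$ for $z\ge0$, and by $0$ for $z<0$. Call the resulting product distribution $D^-$.

The true distribution $D$ dominates $D^-$, and their marginals are within Lévy distance $2\alpha$. Hence

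$$\mathcal R_D(\pi^*_{D^-})\ge\mathcal R_{D^-}(\pi^*_{D^-})\ge\mathcal R_D(\pi^*_D)-2\gamma\alpha.$$

(b) Use the instance of Section 6, first without truncation. In a non-null context, each problem is a choice between a safe option and a risky one.

- *Pricing.* The best price up to $p_0$ earns $p_0$. The best higher price earns $p_0-\lambda S$.
- *Pandora's Box.* Let the opening cost be $\mu_0$. Leaving the box closed earns $0$. Opening it earns $-(1-p_0)\lambda S$.
- *Optimal Stopping.* Let the first value be the constant $\mu_0$, obtained from a weight vector with last bit $1$. Stopping earns $\mu_0$. Continuing earns $\mu_0-(1-p_0)\lambda S$.

Let $(1+\zeta)/2$ be the probability that the learned policy takes the safe option. In each case the policy loses at least $(1-p_0)\lambda Q\ge5\lambda Q/8$.

Truncation changes the reward of every policy by at most $\lambda/100$. So the loss exceeds $\lambda/20$ whenever $Q\ge1/8$. Now apply (12). ∎

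### 7.2 Histories of Equal Length

**Corollary 12.** *Suppose all $m$ histories have length $r$, and let $s=\delta r/d$. If $s<1$, then $\rho=\min\{1,(ms)^{-1/4}\}$. If $s\ge1$, then*

$$\rho=\Theta\big(m^{-1/2}+(ms^3)^{-1/4}\big).$$

*Proof.* If $s<1$, then $M_t=0$ and $W_t=ms$ for all $t$, and the maximum is attained at $t=1$.

Let $s\ge1$. Scales $t\le s$ have $M_t=m$ and $W_t=0$, and the largest contribution among them is $m^{-1/2}$. Scales $t>s$ have $M_t=0$ and $W_t=ms^2$, and the largest contribution among them is $\Theta(\min\{1/s,(ms^3)^{-1/4}\})$. If $1/s$ is the smaller of these two terms, then $m\le s$, and both are at most $m^{-1/2}$. ∎

Solving for $m$ gives the table in Section 1.2. The total number of observations is smallest at $s\approx\epsilon^{-2/3}$, where it is $\tilde\Theta(d/(\delta\epsilon^{8/3}))$.

### 7.3 Choosing the Lengths

**Corollary 13.** *Every profile has $\rho\ge\min\{1,\sqrt{d/(\delta N)}\}$. The profile $r_i=\lceil dm/(\delta i)\rceil$ has $\rho\le\sqrt{2/m}$ and $N=O(dm\log(2m)/\delta)$.*

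*Proof.* For the first claim take $t=1$ and use $M_1,W_1\le\sum_is_i=\delta N/d$.

For the given profile, $tM_t\ge t\lfloor m/t\rfloor\ge m/2$ when $t\le m$, and $1/t<1/m$ otherwise. The bound on $N$ is a harmonic sum. ∎

Hence the optimal number of observations over all profiles is $\tilde\Theta(d/(\delta\epsilon^2))$. The harmonic profile attains it with $\tilde O(1/\epsilon^2)$ buyers, so it is optimal in both resources at once. Up to logarithms, it saves a factor $\epsilon^{-2/3}$ over every profile of equal lengths.

### 7.4 Linear Rewards

Finally, let $f(v,x)=\langle v,x\rangle$ and $\xi=\sqrt d$. We restrict contexts to $\|x\|_1\le1$, so that values lie in $[0,1]$. Whether a history determines the value in a new context can now be certified from the contexts alone. This removes the cubic regime.

**Theorem 14.** *For linear rewards the following hold, where $C$ is a constant.*

*(a) If $M\ge1$ histories have length at least $4d/\delta$, then a polynomial-time learner has error $O(\sqrt{\log(1/\delta)/M})$.*

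*(b) If $d\ge C\Lambda^2$ and all histories have length at most $d/(C\delta\Lambda^2)$, then for some $X$ no learner has error $\min\{1,(d/(\delta N))^{1/4}\}/(C\Lambda^2)$.*

*Proof of (a).* Keep the first $r=\lceil4d/\delta\rceil$ observations of each long history. Let $p(x)$ be the probability that $x$ lies outside the span of $r$ random contexts. Among $r+1$ vectors, at most $d$ lie outside the span of the others. By exchangeability, $\mathbb E_x[p(x)]\le d/(r+1)\le\delta/4$. So $p(x)\le1/2$ except with probability $\delta/2$.

Fix such an $x$. We may assume $M\ge16\ln(4/\delta)$, as the claim is otherwise trivial. By the Chernoff bound, except with probability $\delta/4$, at least $M/4$ histories have $x$ in the span of their contexts. For each of them, linear algebra gives $\langle v_i,x\rangle$ exactly.

These histories were selected independently of the weight vectors, so the computed values are independent samples from $D_x$. Output their empirical distribution. For $n$ samples, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform error above $\alpha$ in the distribution function by $2e^{-2n\alpha^2}$. The Lévy distance is at most this uniform error. ∎

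Part (b) is proved in Appendix A. It matches Theorem 1(a), applied to $\min\{1,\langle v,x\rangle\}$, up to logarithms. With $m$ linear buyers and equal lengths, the optimal error therefore drops from $\tilde\Theta(m^{-1/4})$ to $\tilde O(m^{-1/2})$ within a polylogarithmic window around $r=d/\delta$. For general admissible rewards, Corollary 12 shows that the same drop requires histories longer by a factor of about $m^{1/3}$.

## A Proof of Theorem 14(b)

Let $K=2^k$ be the smallest power of two with $K^2\ge10^8(k+2)^2(1+\delta N/d)$. Then $k=O(\Lambda)$ and $K=O(\Lambda\sqrt{1+\delta N/d})$.

**The instance.** Choose $B=\lfloor d/(k+1)\rfloor\ge d/(2k+2)$ disjoint blocks of $k+1$ coordinates, and let $Z$ be the set of blocks. Independently for each block $z$, the weight vector holds $(w,w_0)\in\{0,1\}^{k+1}$ with probability

$$\frac{1+(-1)^{w_0}\theta_{z,w}/2}{2K}.$$

Any remaining coordinates are $0$.

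With probability $1-100\delta$ the context is $0$. Otherwise we draw $(z,a)$ uniformly, and the context is $(a,1)/(k+1)$ on block $z$ and $0$ elsewhere. Then $(k+1)y$ is an integer between $0$ and $k+1$. It is odd with probability $\frac12-\frac S{4\sqrt K}$.

**One history.** Flip $\theta_{z,w}$, reveal all other blocks, and condition on the contexts. Let $\nu$ of them lie in block $z$. If $\nu=0$, nothing changes. Otherwise their values form one of at most $(k+2)^\nu$ patterns.

Let $c(w,w_0)$ be the number of block contents that give the same pattern as $(w,w_0)$. This pattern has probability at least $c(w,w_0)/(4K)$ under both laws. The flip moves probability $1/(2K)$ between the patterns of $(w,0)$ and $(w,1)$. By (7),

$$h^2\le\sum_{w_0\in\{0,1\}}\frac1{2K\,c(w,w_0)}.$$

The sum of $1/c$ over all block contents is the number of patterns. So the average of $h^2$ over $w$ is at most $(k+2)^\nu/(2K^2)$.

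For history $i$, the variable $\nu$ is binomial with mean $\bar\nu_i=100\delta r_i/B$. The assumption on $r_i$ gives $\bar\nu_i\le1/(k+2)$. Hence

$$\mathbb E\big[(k+2)^\nu\mathbf 1\{\nu\ge1\}\big]\le(k+2)\bar\nu_i\,e^{(k+1)\bar\nu_i}\le e(k+2)\bar\nu_i.$$

Summing over the histories, the average of $h^2(P_\theta,P_{\theta^{z,w}})$ is at most

$$\frac{100e\,(k+2)^2\,\delta N}{dK^2}\le2\cdot10^{-5}.$$

By Lemma 9, for every guess there is a $\theta$ under which the new context is nonzero and $Q\ge1/8$ with probability at least $100\delta/64>\delta$.

**Conclusion.** Let $\alpha=1/(100(k+2)\sqrt K)$. An estimate within Lévy distance $\alpha$ gives the true distribution function to within $\alpha$ at all points halfway between consecutive multiples of $1/(k+1)$. It therefore gives the probability that $(k+1)y$ is odd to within $2(k+2)\alpha=1/(50\sqrt K)$.

This determines the sign of $S$ whenever $|S|\ge1/8$, and so yields a guess with $Q<1/8$. Thus no learner has error $\alpha$. Finally,

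$$\alpha=\Omega\big(\Lambda^{-3/2}(1+\delta N/d)^{-1/4}\big).\qquad∎$$
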